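\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\emax}{\epsilon_{\max}}
\newcommand{\emin}{\epsilon_{\min}}
\newcommand{\gap}{\big|\hat\lambda_n(w^*)-\hat\lambda_n^{(\chi)}(w^*)\big|}

\title{Convexity and Mode Insensitivity of Learning Coefficient Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Chen and Murfet that estimates of the Local Learning Coefficient (LLC) of a sequence model are insensitive to small modes of the data distribution. First, their insensitivity hypotheses are open conditions in a finite-dimensional space, so they pass to large samples with the same constants. Second, the difference between two coupled Langevin chains is a convex combination of rescaled gradient differences, so one linear inequality bounds it at all times. The proof needs no Glivenko--Cantelli theorem and no Gr\"onwall estimate, and it improves both the bound and its probability. We make explicit a step-size condition that the original proof uses without stating, and show that the theorem is false without it.
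\end{abstract}

\tableofcontents

\section{Introduction}

Singular learning theory relates the statistical behaviour of a model to the geometry of its loss landscape \citep{watanabe2009}. For neural networks this geometry is commonly probed by estimating the local learning coefficient (LLC) \citep{lau2025} with stochastic gradient Langevin dynamics (SGLD) \citep{welling2011}. Such estimates are used to follow the development of transformers over training \citep{hoogland2024}, so it matters which features of the data they can detect.

\citet{chen2025} address this question by decomposing a distribution of sequences into \emph{modes} and discarding the small ones. Their main result, Theorem 7.4 of that paper, says that if the truncation has little effect on the population loss and its gradient, then it has little effect on the LLC estimate. Their proof, the only one we know of, applies the Glivenko--Cantelli theorem to two function classes, solves a Gr\"onwall recursion for the distance between two chains, and combines the results through nested union bounds.

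In this paper we give a direct argument. The main observation is that the localisation term in SGLD \emph{takes averages}: at each step the difference between the chains is replaced by a convex combination of itself and a rescaled difference of gradients. It therefore never leaves a ball about the origin that contains those rescaled differences.

Our contributions are the following:
\begin{itemize}
\item \textbf{A simpler proof, with a stronger conclusion.} The whole proof consists of Lemma~\ref{lem:open} and Theorem~\ref{thm:main}, and the only probabilistic tools are Chebyshev's inequality and a union bound. It removes a ratio of step-sizes and two slack parameters from the bound, and gives a rate for the failure probability.
\item \textbf{A correction to the hypotheses.} We assume $\emax\gamma\le 2$, where $\emax$ is the largest step-size and $\gamma$ is the localisation strength. This does not follow from the printed hypotheses, but the original proof uses it too. Proposition~\ref{prop:counter} shows that the theorem is false if the condition is dropped, or if $2$ is replaced by any larger constant.
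\end{itemize}

Section~\ref{sec:background} fixes notation and recalls the theorem. Section~\ref{sec:insens} treats the sampling error, and Section~\ref{sec:main} completes the proof and gives two applications. Sections~\ref{sec:discussion} and~\ref{sec:related} compare the argument with earlier work. The counterexample is in Appendix~\ref{app:counter}.

\section{Background}\label{sec:background}

\subsection{Sequence Models}\label{sec:models}

Fix a finite set of tokens $\Sigma$ and integers $k,l>0$, and put $Z=\Sigma^k\times\Sigma^l$. The true distribution on $Z$ is $q(x,y)=q(y|x)q(x)$. Its \emph{modes} index the singular value decomposition
\[
q(y|x)=\sum_\alpha s_\alpha f_\alpha(x)g_\alpha(y)\,,\qquad s_1\ge s_2\ge\cdots\,,
\]
in which the $f_\alpha$ are orthonormal in $L^2(\Sigma^k,q)$ and the $g_\alpha$ are orthonormal in $\R^{\Sigma^l}$. Given a cutoff $\chi$, the \emph{effective true distribution} is $q^{(\chi)}(x,y)=q^{(\chi)}(y|x)q(x)$, where $q^{(\chi)}(y|x)$ is closest to $q$ in KL divergence among conditional distributions in the span of the $f_\alpha(x)g_{\alpha'}(y)$ with $\alpha,\alpha'\le\chi$ \citep[\S4.5]{chen2025}. Outside the appendix we use only that $q$ and $q^{(\chi)}$ are probability distributions on $Z$.

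Let $p(y|x,w)$ be a model and $W'\subseteq\R^d$ a compact set of parameters containing a point $w^*$. As in \citet[\S7]{chen2025}, we assume $p$ is continuously differentiable in $w$ and positive on $W'$. For $\nu\in\R^Z$ put
\[
\cL_\nu(w)=-\sum_{(x,y)\in Z}\nu(x,y)\log p(y|x,w)\,.
\]
This is linear in $\nu$, and both $\cL_\nu$ and $\nabla\cL_\nu$ are continuous on $W'$. The population losses $L,L^{(\chi)}$ are obtained by taking $\nu=q,q^{(\chi)}$. The empirical losses $L_r,L_r^{(\chi)}$ are obtained by taking for $\nu$ the empirical distributions $\hat q_r,\hat q_r^{(\chi)}$ of $r$ independent draws from $q$ and from $q^{(\chi)}$.

\subsection{LLC Estimation}

Fix an inverse temperature $\beta>0$, a localisation strength $\gamma>0$, and positive step-sizes $\epsilon_1,\dots,\epsilon_T$ with maximum $\emax$ and minimum $\emin$. Let $L_n,L_n^{(\chi)}$ be the losses of two datasets of size $n$, and let $L_{m,t},L_{m,t}^{(\chi)}$ be the losses of the minibatches of size $m$ used at step $t$. Different samples may depend on one another in any way. For instance, minibatches may be fresh, reused, or drawn uniformly without replacement from the datasets.

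The two SGLD chains share a starting point $w_1=\tilde w_1$ and the noise $\eta_t\sim\mathcal N(0,\epsilon_tI)$:
\begin{equation}\label{eq:sgld}
\begin{aligned}
w_{t+1}&=w_t+\frac{\epsilon_t}{2}\Big[-n\beta\nabla L_{m,t}(w_t)+\gamma(w^*-w_t)\Big]+\eta_t\,,\\
\tilde w_{t+1}&=\tilde w_t+\frac{\epsilon_t}{2}\Big[-n\beta\nabla L^{(\chi)}_{m,t}(\tilde w_t)+\gamma(w^*-\tilde w_t)\Big]+\eta_t\,,
\end{aligned}
\end{equation}
for $1\le t<T$. The LLC estimates are
\begin{equation}\label{eq:llc}
\hat\lambda_n(w^*)=\frac{n\beta}{T}\sum_{t=1}^T\big[L_n(w_t)-L_n(w^*)\big]\,,\qquad
\hat\lambda^{(\chi)}_n(w^*)=\frac{n\beta}{T}\sum_{t=1}^T\big[L^{(\chi)}_n(\tilde w_t)-L^{(\chi)}_n(w^*)\big]\,.
\end{equation}

Chen and Murfet consider only chains that lie in $W'$. Since Gaussian noise is unbounded, we treat this standing assumption as an event
\[
\cE=\big\{w_t,\tilde w_t\in W'\text{ for all }1\le t\le T\big\}\,.
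\]
The \emph{failure probability} of an inequality means the probability that $\cE$ occurs and the inequality is false.

\subsection{The Theorem of Chen and Murfet}\label{sec:cm}

\begin{definition}
Two losses $F,\tilde F$ are \emph{$(A,B)$-close} if for every $w\in W'$
\[
\|\nabla F(w)-\nabla\tilde F(w)\|_2<A\,,\qquad |F(w)-\tilde F(w)|<B\,.
\]
\end{definition}

For the pair $L,L^{(\chi)}$ these two inequalities are exactly \emph{gradient-insensitivity} for the constant $A$ and \emph{log-probability-insensitivity} for the constant $B$ \citep[Definitions 6.3 and 6.4]{chen2025}. The hypotheses on the model in their Theorem 7.4 are:
\begin{itemize}
\item[(H1)] $L$ and $L^{(\chi)}$ are $(A,B)$-close.
\item[(H2)] For $m,n$ sufficiently large, each $\nabla L_{m,t}$ is $M$-Lipschitz and $L_n$ is $Q$-Lipschitz on $W'$.
\end{itemize}
The printed hypothesis on the hyperparameters is
\begin{equation}\label{eq:printed}
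\gamma-2/\emax<Mn\beta<\gamma\,.
\end{equation}
The conclusion is that for any $\delta,\xi,\kappa>0$ and large enough $m,n$, the inequality
\begin{equation}\label{eq:cm}
\gap<\frac{\emax}{\emin}\,\frac{n\beta Q(A+\xi)}{\frac{\gamma}{n\beta}-M}+2n\beta(B+\kappa)
\end{equation}
has failure probability less than $\tfrac12T(T+1)\delta+\kappa$. (The requirement that $m$ be large comes from their Theorem 7.3; see also their Remark 7.2.)

In the proof of their Theorem 7.3, the norm of $(1-\epsilon_t\gamma/2)(w_t-\tilde w_t)$ is bounded by $(1-\epsilon_t\gamma/2)\|w_t-\tilde w_t\|_2$. This requires $\epsilon_t\gamma\le2$, which \eqref{eq:printed} does not imply. We therefore work with
\begin{equation}\label{eq:step}
Mn\beta<\gamma\le 2/\emax\,.
\end{equation}
By Proposition~\ref{prop:counter}, the conclusion can fail under \eqref{eq:printed} alone.

\section{Mode Insensitivity}\label{sec:insens}

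Because $Z$ is finite, all of our losses lie in one finite-dimensional vector space, and there closeness is an open condition.

\begin{lemma}\label{lem:open}
Assume \textup{(H1)}. There is a constant $C$, depending only on $p,W',q,q^{(\chi)},A,B$, such that for every $r\ge1$ the losses $L_r,L_r^{(\chi)}$ are $(A,B)$-close with probability at least $1-C/r$.
\end{lemma}

\begin{proof}
The functions
\[
\nu\longmapsto\max_{w\in W'}\|\nabla\cL_\nu(w)\|_2\,,\qquad \nu\longmapsto\max_{w\in W'}|\cL_\nu(w)|
\]
are seminorms on the finite-dimensional space $\R^Z$, and hence continuous. The maxima are attained, so at $\nu=q-q^{(\chi)}$ they are strictly less than $A$ and $B$ respectively. The same is then true on a ball of some radius $2\rho>0$ about that point. By linearity, $L_r,L_r^{(\chi)}$ are $(A,B)$-close whenever $\|\hat q_r-q\|_2<\rho$ and $\|\hat q_r^{(\chi)}-q^{(\chi)}\|_2<\rho$. Now
\[
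\E\|\hat q_r-q\|_2^2=\frac1r\sum_{z\in Z}q(z)\big(1-q(z)\big)\le\frac1r\,,
\]
and likewise for $q^{(\chi)}$. Chebyshev's inequality gives the claim with $C=2/\rho^2$.
\end{proof}

\begin{remark}
If a minibatch of size $m\le n$ is drawn \emph{with} replacement from the dataset, the mean square above is at most $1/m+1/n\le2/m$. This sampling scheme is therefore covered as well, after doubling $C$.
\end{remark}

\section{Convexity and LLC Estimation}\label{sec:main}

\begin{theorem}\label{thm:main}
Assume \textup{(H1)} and \eqref{eq:step}, and let $m,n$ be such that the Lipschitz bounds in \textup{(H2)} hold. Then the inequality
\begin{equation}\label{eq:main}
\gap<\frac{n\beta QA}{\frac{\gamma}{n\beta}-M}+2n\beta B
\end{equation}
has failure probability at most $C\big(\frac{T-1}{m}+\frac1n\big)$, with $C$ as in Lemma~\ref{lem:open}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:open}, outside an event of at most the stated probability, the pair $L_n,L_n^{(\chi)}$ and the $T-1$ pairs $L_{m,t},L_{m,t}^{(\chi)}$ are all $(A,B)$-close. Suppose that they are, and that $\cE$ occurs.

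Put $u_t=w_t-\tilde w_t$ and $D=\max_{t\le T}\|u_t\|_2$. Subtracting the updates \eqref{eq:sgld} gives
\begin{equation}\label{eq:average}
u_{t+1}=(1-\theta_t)u_t+\theta_tv_t\,,\qquad
v_t=\frac{n\beta}{\gamma}\Big[\nabla L^{(\chi)}_{m,t}(\tilde w_t)-\nabla L_{m,t}(w_t)\Big]\,,
\end{equation}
where $\theta_t=\epsilon_t\gamma/2\in(0,1]$. Adding and subtracting $\nabla L_{m,t}(\tilde w_t)$ shows that every $v_t$ lies in the closed ball of radius $\frac{n\beta}{\gamma}(A+MD)$ about the origin. This ball is convex and contains $u_1=0$, so it contains every $u_t$. Hence
\begin{equation}\label{eq:absorb}
D\le\frac{n\beta}{\gamma}(A+MD)\,,\qquad\text{that is,}\qquad D\le\frac{A}{\frac{\gamma}{n\beta}-M}\,.
\end{equation}
Adding and subtracting $L_n(\tilde w_t)$ gives $|L_n(w_t)-L_n^{(\chi)}(\tilde w_t)|<QD+B$, and we also have $|L_n(w^*)-L_n^{(\chi)}(w^*)|<B$. So the estimates \eqref{eq:llc} differ by less than $n\beta(QD+2B)$, and \eqref{eq:main} follows.
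\end{proof}

\begin{corollary}[Chen and Murfet]\label{cor:cm}
Assume \textup{(H1)}, \textup{(H2)} and \eqref{eq:step}, and let $\delta,\xi,\kappa>0$. For all sufficiently large $m,n$ the failure probability of \eqref{eq:cm} is less than $\tfrac12T(T+1)\delta+\kappa$.
\end{corollary}

\begin{proof}
Inequality \eqref{eq:main} implies \eqref{eq:cm}, and once $m,n\ge C/\delta$ its failure probability is at most $T\delta$.
\end{proof}

\begin{remark}
The constant $C$ does not involve $\beta,\gamma,T$ or the step-sizes, so these may vary with $n$ in any way consistent with \eqref{eq:step}. If the Lipschitz bounds in (H2) are only known to hold with probability tending to one, add their $T$ exceptional events to the union bound. Corollary~\ref{cor:cm} is unaffected.
\end{remark}

\begin{remark}
For Pythia-6.9B, \citet[Remark 7.5]{chen2025} report $\gamma=300$ and step-sizes of at most $10^{-4}$. Then $\emax\gamma\le0.03$, so the condition $\emax\gamma\le2$ costs nothing in that setting. The same remark evaluates \eqref{eq:cm} at $\xi=\kappa=0$, which Theorem~\ref{thm:main} justifies.
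\end{remark}

\subsection{Applications}

The proof of the main theorem is now complete. We record two further uses of the argument.

\paragraph{Whole contexts.} We never used that $Z$ is a product. Taking $Z=\Sigma^K$ and $\cL_\nu(w)=-\sum_z\nu(z)\log p(z|w)$, Theorem~\ref{thm:main} applies to the full training loss of a transformer with context length $K$, for any two distributions of contexts whose losses are $(A,B)$-close.

\paragraph{Small minibatches.} In their conclusion, Chen and Murfet ask for a treatment in which $m$ can stay small. Since \eqref{eq:average} also averages the minibatch noise, it gives one for the expected error. Let $G$ be the maximum of $\|\nabla\log p(y|x,w)\|_2$ over $Z\times W'$.

\begin{proposition}\label{prop:small}
Assume \eqref{eq:step}. Fix datasets such that $L_n,L_n^{(\chi)}$ are $(A,B)$-close, $\nabla L_n$ is $M$-Lipschitz and $L_n$ is $Q$-Lipschitz on $W'$. Suppose that, conditionally on the earlier steps, each minibatch consists of $m$ independent uniform draws from its dataset. Then for all $m,T\ge1$
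\[
\E\Big[\mathbf 1_{\cE}\gap\Big]\le\frac{n\beta Q\big(A+G\sqrt{2\emax\gamma/m}\,\big)}{\frac{\gamma}{n\beta}-M}+2n\beta B\,.
\]
\end{proposition}

\begin{proof}
Define $\bar v_t$ like $v_t$, with $L_n,L_n^{(\chi)}$ in place of the minibatch losses. Let $e_t=v_t-\bar v_t$ if both chains lie in $W'$ up to time $t$, and $e_t=0$ otherwise. Then $e_t$ has mean zero given the earlier steps, and $\E\|e_t\|_2^2\le\sigma^2$ for $\sigma=\frac{n\beta}{\gamma}\frac{2G}{\sqrt m}$. Put $N_1=0$, $N_{t+1}=(1-\theta_t)N_t+\theta_te_t$ and $\theta_{\max}=\emax\gamma/2$. By orthogonality
\[
\E\|N_{t+1}\|_2^2\le(1-\theta_t)^2\,\E\|N_t\|_2^2+\theta_t^2\sigma^2\le(1-\theta_t)\,\E\|N_t\|_2^2+\theta_t\theta_{\max}\sigma^2\,,
\]
so $\E\|N_t\|_2^2\le\theta_{\max}\sigma^2$ for all $t$. On $\cE$, equation \eqref{eq:average} shows that $u_t-N_t$ is a convex combination of $0,\bar v_1,\dots,\bar v_{t-1}$ with deterministic weights, and $\|\bar v_j\|_2\le\frac{n\beta}{\gamma}(A+M\|u_j\|_2)$. The finite number $\bar D=\max_{t\le T}\E[\mathbf 1_{\cE}\|u_t\|_2]$ therefore satisfies
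\[
\bar D\le\sigma\sqrt{\theta_{\max}}+\frac{n\beta}{\gamma}(A+M\bar D)=\frac{n\beta}{\gamma}\Big(A+G\sqrt{2\emax\gamma/m}+M\bar D\Big)\,.
\]
As in Theorem~\ref{thm:main}, the expectation in the statement is at most $n\beta(Q\bar D+2B)$. Solving for $\bar D$ finishes the proof.
\end{proof}

\section{Discussion}\label{sec:discussion}

We keep from \citet{chen2025} the shared noise, which is part of their statement, and the two triangle inequalities through the point $\tilde w_t$. The remaining steps are replaced, and each replacement removes a loss from the result.

\paragraph{Openness versus Glivenko--Cantelli.} The original proof treats losses and gradients separately. Each gets a uniform law of large numbers, a three-term decomposition and a slack parameter. Lemma~\ref{lem:open} handles both through the vector of empirical frequencies, and so $\xi$ and $\kappa$ do not appear.

\paragraph{Convexity versus Gr\"onwall.} The original proof takes norms at every step, replaces the varying coefficients by their worst values, sums a geometric series and averages the result over time. Replacing the coefficients is the source of the factor $\emax/\emin$. In \eqref{eq:absorb} the step-sizes have already dropped out, since they only determine the weights of a convex combination. We never compute a contraction rate. In particular we do not obtain the transient factor in their intermediate Theorem 7.3, which their main theorem discards.

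\paragraph{One event versus many.} The original proof bounds a probability for each time $t$ and then sums these bounds, which counts early minibatches repeatedly. Our argument is deterministic on a single event, and $\tfrac12T(T+1)\delta+\kappa$ becomes $T\delta$.

\section{Related Works}\label{sec:related}

\paragraph{Modes and LLC estimation.} The mode decomposition, the insensitivity conditions and the theorem itself are due to \citet{chen2025}. The estimator was introduced by \citet{lau2025}. \citet{hitchcock2025} examine how well SGLD samples local posteriors, which is a separate question from its stability under a change of data.

\paragraph{Stability of stochastic algorithms.} \citet{hardt2016} compare coupled runs of stochastic gradient descent by solving a recursion for their distance. They note after their Lemma 4.2 that weight decay exceeding the smoothness constant makes the update contractive, which corresponds to the condition $Mn\beta<\gamma$. Bounds of the form ``perturbation divided by contraction rate'' are known for Markov chains \citep{rudolf2018} and diffusions \citep{huggins2017}. For strongly log-concave targets, \citet[Theorem 4]{dalalyan2019} separate the gradient error into a bias and a fluctuation whose effect scales with the square root of the step-size. Proposition~\ref{prop:small} follows that idea.

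\paragraph{Weight decay as averaging.} It is known in optimisation that weight decay turns the iterates into moving averages of the updates \citep{wang2024}, and that bounded updates then constrain the norm of the iterates \citep{xie2024}. We apply this observation to the difference of two chains. Moving $MD$ to the left in \eqref{eq:absorb} is the classical device for bounding how the fixed point of a contraction depends on a parameter.

\section{Conclusion}

The insensitivity of LLC estimates to small modes follows from two elementary facts: seminorms on a finite-dimensional space are continuous, and balls are convex. The resulting bound is sharper than the original one, and the argument extends in expectation to minibatches of any size. Both proofs rely on the localisation dominating the curvature of the loss, in the form $Mn\beta<\gamma$. It would be useful to know what survives under weaker localisation, where \eqref{eq:absorb} gives no information.

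\appendix

\section{Large Step-Sizes}\label{app:counter}

When $\epsilon_t\gamma>2$, the combination in \eqref{eq:average} is no longer convex and the update can overshoot. The following example shows that the theorem can then fail. Nothing in the main text depends on it.

\begin{proposition}\label{prop:counter}
Let $1<\theta<2$. There are a distribution $q$, a cutoff $\chi$ and a model satisfying \textup{(H1)} and \textup{(H2)}, values of $T$, $\gamma$, $n\beta$ and a constant step-size $\epsilon$ satisfying \eqref{eq:printed} with $\epsilon\gamma=2\theta$, and numbers $\xi,\kappa\in(0,\frac1{10})$, such that \eqref{eq:cm} has failure probability at least $\frac9{10}$ for all sufficiently large $m,n$.
\end{proposition}

For small $\delta$, the statement recalled in Section~\ref{sec:cm} would bound this probability by $\frac15$.

\begin{proof}
\emph{The model.} Let $\Sigma=\{-1,1\}$, $k=l=1$ and $q(x,y)=(1+axy)/4$, with $a\in(0,\frac1{10})$ to be chosen. Both marginals are uniform, and the mode decomposition is
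\[
q(y|x)=\frac1{\sqrt2}\cdot1\cdot\frac1{\sqrt2}+\frac a{\sqrt2}\cdot x\cdot\frac y{\sqrt2}\,.
\]
Take $\chi$ to be the first mode. The only constant conditional distribution is the uniform one, so $q^{(\chi)}(x,y)=1/4$. Put
\[
p(y|x,w)=\frac{e^{xyw}}{2\cosh w}\,,\qquad R=\frac{2\theta}{2-\theta}\,,\qquad W'=[-R-1,R+1]\,,\qquad w^*=w_1=\tilde w_1=0\,.
\]
A distribution or sample in which $xy$ has mean $\hat a\in[-1,1]$ has loss $\log(2\cosh w)-\hat aw$. So (H2) holds for every sample with $M=1$ and $Q=2$, and (H1) holds with $A=2a$ and $B=(R+2)a$.

Fix $c\in(0,1)$ close enough to $1$ that $\theta(1-c)<1$ and $\theta(1+c)>2$. For $\epsilon>0$ to be chosen, put $\gamma=2\theta/\epsilon$ and $n\beta=c\gamma$. Then \eqref{eq:printed} holds. With $\xi=\kappa=a$, the right side of \eqref{eq:cm} equals $n\beta Ha$, where
\[
H=\frac{6c}{1-c}+2(R+3)
\]
does not depend on $a$, $T$ or $\epsilon$.

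\emph{The chains without noise.} Suppose first that every $\eta_t$ is zero and every sample mean of $xy$ equals its expectation. Then $\tilde w_t=0$ for all $t$, while $w_{t+1}=F(w_t)$ with
\[
F(w)=(1-\theta)w-\theta c(\tanh w-a)\,.
\]
For $|w|\le R$ we have $|F(w)|\le(\theta-1)R+2\theta=R$, so the orbit stays in $[-R,R]$. The derivative $F'$ is negative everywhere and independent of $a$, and $F'(0)=1-\theta(1+c)<-1$. Choose $\tau>0$ and $\mu>1$, independently of $a$, with $F'\le-\mu$ on $[-3\tau,3\tau]$. Put $h=\frac12\log\cosh\tau$ and fix $a<\min(\tau,\frac1{10})$ so small that $h-Ra>Ha$.

The fixed point $\bar w$ of $F$ solves $\bar w+c\tanh\bar w=ca$, so $0<\bar w<\tau$. Since $F$ is monotone,
\[
|F(w)-\bar w|\ge\mu\min\big\{|w-\bar w|,2\tau\big\}\qquad\text{for all }w\in\R\,.
\]
As $w_1\ne\bar w$, it follows that $|w_t-\bar w|\ge2\tau$, and hence $|w_t|\ge\tau$, for all large $t$. Fix $T$ such that $|w_t|\ge\tau$ for at least half of the times $t\le T$. Then
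\begin{equation}\label{eq:violate}
\frac{\hat\lambda_n(w^*)-\hat\lambda_n^{(\chi)}(w^*)}{n\beta}=\frac1T\sum_{t=1}^T\big(\log\cosh w_t-aw_t\big)\ge h-Ra>Ha\,.
\end{equation}

\emph{Restoring the noise.} With $\theta,c,T$ fixed, both chains and the left side of \eqref{eq:violate} are continuous functions of $\eta_1,\dots,\eta_{T-1}$ and of the $2T$ sample means of $xy$. These functions do not depend on $\epsilon$, $m$ or $n$. So on some fixed neighbourhood of the values just considered, both chains lie in $W'$ and the left side of \eqref{eq:violate} exceeds $Ha$, which violates \eqref{eq:cm}. Each $\eta_t$ has variance $\epsilon$, and each sample mean has variance at most $1/m$ or $1/n$. By Chebyshev's inequality the neighbourhood has probability at least $\frac9{10}$ whenever $\epsilon$ is small enough and $m,n$ are large enough.
\end{proof}

\end{document}
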